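# Two Tags per Sample Can Collapse a Multi-label Classifier to Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural collapse places the $K$ classifier vectors of a network at the vertices of a simplex, so they span $K-1$ dimensions. Li, Li, Wang and Qu obtained the same geometry for multi-label learning with the pick-all-labels loss, when all label sets of a given size are equally frequent. We ask how few dimensions the optimal classifier can occupy when tags co-occur in other ways. We work in the unconstrained feature model, with no width bottleneck and with vanishing weight decay. If samples carry at most $M$ tags, we prove that every global minimizer has rank at least $\log K/\log(4M)-1$. This order is attained already at $M=2$: we construct datasets with equal tag frequencies on which every global minimizer has rank $O(\log K)$. These minimizers also reproduce the angles of multi-label neural collapse, including the tag-wise average property, to any prescribed accuracy.

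## 1 Introduction

Late in training, the last layer of a deep classifier tends to form a simplex equiangular tight frame (ETF), a phenomenon called *neural collapse* (NC) [2]. The standard explanation treats the features as free variables [3, 4, 5] and shows that the ETF minimizes the regularized loss.

Li, Li, Wang and Qu [1] extended this picture to samples that carry several tags. Under the pick-all-labels (PAL) loss, the classifier is again an ETF, and each feature is a scaled *tag-wise average* of classifier vectors. Their theorem assumes that all label sets of a given size, or *multiplicity*, are equally frequent. Their experiments suggest that balanced single-tag data are enough, and they propose fixing the classifier to an ETF in dimension $K$.

This leads to the question studied here.

> *If the single-tag data are balanced and each sample has at most $M$ tags, how few dimensions can the optimal classifier occupy?*

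For $M=1$ the answer is $K-1$. We show that allowing a second tag makes it logarithmic.

**Our contributions.**

- **Pairs can collapse the dimension exponentially.** For every large power of two $K$, we give a dataset of singletons and pairs on which all global minimizers have rank $O(\log K)$. The bound is on the exact rank, and it holds for all sufficiently small weight decay.
- **A matching lower bound.** For any dataset of multiplicity at most $M$, however imbalanced, the rank is eventually at least $\log K/\log(4M)-1$.
- **Angles do not reveal the loss of dimension.** In our construction the classifier vectors have equal norms and nearly the angles of an ETF. Each feature is nearly parallel to its tag-wise average.

**Related works on multi-label learning.** The PAL loss is one of the reductions analyzed by Menon et al. [6]. It is known that sparse label sets can be *represented* in few dimensions, through compressed sensing [7] or cyclic polytopes [8]. Our question concerns the dimension that the objective *selects*. Ma et al. [9] study PAL under correlated and imbalanced labels through the spectrum of the label covariance, but their main results do not concern rank.

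The closest work is that of Zhao et al. [10] on next-token prediction. They show that, as regularization vanishes, the logits approach a solution of a nuclear-norm max-margin problem. They prove that the centered label matrix solves it for fully symmetric supports, and use this matrix as a proxy in general. We start from their limit problem. On our datasets the proxy has rank $K-1$, while the minimizer has rank $O(\log K)$.

**Related works on neural collapse.** In the multi-class case, the minimizer has rank $K-1$ for small weight decay, both for balanced classes [3] and under step imbalance [11]. Lower rank has been obtained from severe imbalance at fixed regularization [5], from a width bottleneck [12], and from depth [13, 14]. None of these mechanisms is used here. We know of no earlier result, in either direction, on the extremal rank at bounded multiplicity $M\ge2$.

Our proofs borrow nuclear-norm dual certificates, used for NC in [10, 11], and Delsarte's Fourier method [15]. They also use almost orthogonal vectors in logarithmic dimension [16], in the form of small-bias codes [17].

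**Basic notations.** We write $[K]=\{1,\dots,K\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The rows of $W$ are $w_j$, and the columns of $H,Z,A$ are $h_i,z_i,a_i$. The Hamming weight of a binary vector $x$ is $|x|$.

**Paper organization.** Section 2 sets up the model and Section 3 states the results. Section 4 gives an example with explicit constants, and Section 5 lists open questions. The proofs are in the appendices.

## 2 Problem Formulation

**Multi-label datasets.** A dataset is a list $S_1,\dots,S_N$ of nonempty proper subsets of $[K]$, with repetitions allowed, in which every tag occurs. It has multiplicity at most $M$ if all $|S_i|\le M$. It is *singleton-balanced* if every set $\{j\}$ occurs the same positive number of times.

**The PAL loss.** For logits $z\in\mathbb R^K$ and a label set $S$, let
$$\mathcal L_{\rm PAL}(z,S)=-\sum_{j\in S}\log\operatorname{softmax}(z)_j .$$

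**Definition 1 (Unconstrained feature model [1]).** For $d\ge K-1$, minimize over $W\in\mathbb R^{K\times d}$, $H\in\mathbb R^{d\times N}$ and $b\in\mathbb R^K$ the function
$$\frac1N\sum_{i=1}^N\mathcal L_{\rm PAL}(Wh_i+b,S_i)+\lambda_W\|W\|_F^2+\lambda_H\|H\|_F^2+\lambda_b\|b\|^2. \tag{1}$$

The three penalties are positive. We fix their ratios and put $\lambda=2\sqrt{\lambda_W\lambda_H}$. "For all small $\lambda$" means below a threshold that may depend on the dataset and on these ratios.

All global minimizers share one logit matrix $Z_\lambda=WH$, and $\operatorname{rank}W=\operatorname{rank}H=\operatorname{rank}Z_\lambda$ (Appendix A).

**Definition 2 (Least collapse dimension).** Let $R(K,M)$ be the least value of $\limsup_{\lambda\to0}\operatorname{rank}Z_\lambda$ over singleton-balanced datasets with $K$ tags and multiplicity at most $M$.

## 3 Main Results

### 3.1 The Dimension of Multi-label Neural Collapse

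**Theorem 1 (Logarithmic Dimension Is Necessary).** Take any dataset of multiplicity at most $M$, where $M\ge2$. For all small $\lambda$, every global minimizer of (1) satisfies
$$\operatorname{rank}W\ \ge\ \frac{\log K}{\log(4M)}-1 .$$

**Theorem 2 (Pairs Attain Logarithmic Dimension).** For every $\eta>0$ there are $C,c>0$ with the following property. For every sufficiently large power of two $K$, there is a singleton-balanced dataset of multiplicity $2$ in which all tags are equally frequent and at least a fraction $c$ of the samples are singletons. On this dataset, for all small $\lambda$, every global minimizer of (1) satisfies:

- *Dimension collapse.* $\operatorname{rank}W\le C\log K$.
- *Approximate ETF angles.* The bias is zero, all $w_j$ have the same norm, and $|\cos\angle(w_j,w_l)|\le\eta$ for $j\ne l$.
- *Approximate tag-wise average.* $\angle\big(h_i,\sum_{j\in S_i}w_j\big)\le\eta$ for every $i$.

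Combining these with the multi-class ETF theorem [3] answers our question. As $K\to\infty$ through powers of two,
$$R(K,1)=K-1,\qquad R(K,M)=\Theta(\log K)\quad\text{for every fixed }M\ge2 .$$

**The low rank is not inherited from the labels.** Every singleton occurs, so the label matrix has rank $K$. The width $d$ may be arbitrarily large.

**The lower bound is not a limit on expressivity.** The logits $z_j=-\prod_{l\in S}(j-l)^2$ are constant on $S$ and smaller elsewhere. After centering they have rank at most $2M$, and scaling them up drives the loss to its infimum. Theorem 1 says that for large $K$, small weight decay never selects such a solution.

**Implications for training and measurement.** On the datasets of Theorem 2, width $C\log K$ achieves exactly the same optimum as unlimited width, and a fixed ETF classifier is strictly suboptimal. Moreover, checking the angles of NC entry by entry, to a fixed tolerance, cannot certify more than logarithmic dimension, even at a global minimizer.

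### 3.2 Proof Ideas and Comparison with the Multi-class Case

As $\lambda\to0$, the rescaled loss gradient converges along subsequences to a dual solution of the max-margin problem. Both proofs use this dual matrix.

- **Lower bound.** Arbitrary frequencies can put the classifier vectors on very different scales, which defeats a direct packing argument. We view the vectors from the point where an unused tag would be placed. Seen from there, about half of the tags have a margin comparable to their distance, so their directions can be packed.
- **A block with slack.** In the multi-class ETF every margin constraint is active and the runner-up logit is negative. When the label sets are the edges of a hypercube, we show that the runner-up logit is *positive*. Disjoint copies of this block therefore do not interfere, provided they are nearly orthogonal.
- **Selecting a low-rank arrangement.** Exponentially many nearly orthogonal copies fit into few dimensions, but at this stage high-rank arrangements are just as good. We break the tie with rare pairs that join different copies. Their frequencies come from a random linear code, chosen so that only $O(\log K)$ Fourier modes can be active.

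## 4 An Explicit Example

The constant in Theorem 2 is large, and we have not estimated it. A weaker collapse occurs at moderate sizes when each tag is a pair of attributes.

**Proposition 3.** Let the tags be $[q]\times[q]$ with $q\ge5$. Spread $N_1$ samples evenly over the singletons, and $N_4$ samples evenly over the sets $T\times T'$ with $|T|=|T'|=4$. If
$$N_1/N_4<4(q-4)/(q-1)^2,$$
then for all small $\lambda$ every global minimizer has rank exactly $2(q-1)$.

For example, take $10{,}000$ tags and one singleton for every $26$ samples of multiplicity $16$. The optimal classifier has rank $198$, whereas an ETF has rank $9{,}999$.

## 5 Conclusion

With one tag per sample, balanced data use all $K-1$ available dimensions. With two, co-occurrence can reduce this to order $\log K$, and no bounded multiplicity can reduce it further. Two questions remain open.

**Robustness.** The pair frequencies in Theorem 2 are chosen carefully. We do not know whether logarithmic rank occurs on an open set of frequencies.

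**Unbounded multiplicity.** Theorem 1 weakens as $M$ grows. We do not know whether $R(K,K-1)$ tends to infinity.

---

# Appendix

**Organization of Appendices.** Appendix A passes to the max-margin problem. Appendices B, C and D prove Theorem 1, Theorem 2 and Proposition 3.

## A Optimality Conditions

### A.1 Additional notations

We use the standard factorization formula [18]. For $\operatorname{rank}Z\le d$, the minimum of $\lambda_W\|W\|_F^2+\lambda_H\|H\|_F^2$ over $WH=Z$ is $\lambda\|Z\|_*$. At the minimum,
$$WW^\top\propto(ZZ^\top)^{1/2},\qquad H^\top H\propto(Z^\top Z)^{1/2}. \tag{2}$$

Centering $W$ and $b$ over the tags preserves the loss, and lowers the penalty unless they were centered already. Since $d\ge K-1$, problem (1) is therefore equivalent to minimizing
$$\frac1N\sum_i\mathcal L_{\rm PAL}(z_i+b,S_i)+\lambda\|Z\|_*+\lambda_b\|b\|^2$$
over centered $(Z,b)$. This function is strictly convex on centered pairs. Its minimizer $(Z_\lambda,b_\lambda)$ is thus unique, and is invariant under every symmetry of the dataset.

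Call $Z$ *feasible* if there are numbers $t_i$ with
$$Z_{ji}=t_i+1\quad(j\in S_i),\qquad Z_{ji}\le t_i\quad(j\notin S_i).$$
An entry with $j\notin S_i$ is *tight* if $Z_{ji}=t_i$.

Call $A\in\mathbb R^{K\times N}$ *dual feasible* if $\|A\|\le1$, its columns sum to zero, and $A_{ji}\le0$ for $j\notin S_i$. Put $\alpha_i(A)=\sum_{j\in S_i}A_{ji}$ and $\alpha(A)=\sum_i\alpha_i(A)$. For feasible $Z$ and dual feasible $A$,
$$\alpha(A)\le\langle A,Z\rangle\le\|Z\|_* . \tag{3}$$
The first inequality is an equality exactly when all nonzero off-label entries of $A$ are at tight positions.

If $\alpha(A)=\|Z\|_*$, we call $Z$ and $A$ *optimal*. Equality then holds in (3) for every optimal $Z$ paired with every optimal $A$. Let $\mathrm m(A)$ be the number of singular values of $A$ equal to $1$.

### A.2 Proofs

The primal part of the next lemma is due to Zhao et al. [10]. We include a proof because we also need the bias and the dual limit.

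**Lemma 1.** Let $p_i=\operatorname{softmax}((Z_\lambda)_{\cdot i}+b_\lambda)$, and let $A_\lambda$ have columns $(\mathbf 1_{S_i}-|S_i|p_i)/(N\lambda)$. Every sequence $\lambda\to0$ has a subsequence along which $Z_\lambda/\log(1/\lambda)\to Z$ and $A_\lambda\to A$, with $Z$ and $A$ optimal. Eventually along it,
$$\operatorname{rank}Z\le\operatorname{rank}Z_\lambda\le\mathrm m(A).$$

*Proof.* Put $L=\log(1/\lambda)$. First-order optimality gives $A_\lambda\in\partial\|Z_\lambda\|_*$. Hence $\|A_\lambda\|\le1$, $\langle A_\lambda,Z_\lambda\rangle=\|Z_\lambda\|_*$, and $\operatorname{rank}Z_\lambda\le\mathrm m(A_\lambda)$.

The loss of a sample is at least $|S|\log|S|$, and the logits $L\mathbf 1_S$ come within $O(\lambda)$ of this. Comparing objectives gives $\|Z_\lambda\|_*=O(L)$ and $\|b_\lambda\|=O(\sqrt L)$. So a convergent subsequence exists, and $A$ is dual feasible with $\langle A,Z\rangle=\|Z\|_*$.

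The entries of $A_\lambda$ are bounded by $1$, so $p_{ji}=1/|S_i|+O(\lambda)$ for $j\in S_i$. Thus the logits on $S_i$, including the bias, differ by $O(\lambda)$. They exceed the logit of $l\notin S_i$ by
$$L-\log\big(N|(A_\lambda)_{li}|\big)+O(\lambda).$$
Dividing by $L$ shows that $Z$ is feasible, and is tight wherever $A_{li}\ne0$. So the pair is optimal.

Finally, rank is lower semicontinuous, and $\mathrm m$ is upper semicontinuous. ∎

**Lemma 2.** Let $WH$ be feasible, and suppose some dual feasible matrix has $\alpha=\|W\|_F\|H\|_F$. Then both are optimal. With $\kappa=\|W\|_F/\|H\|_F$, every optimal $A$ satisfies
$$W^\top A=\kappa H,\qquad AH^\top=W/\kappa,\qquad\alpha_i(A)=\kappa\|h_i\|^2 .$$

*Proof.* Optimality follows from (3) and $\|WH\|_*\le\|W\|_F\|H\|_F$. For an optimal $A$,
$$\|W\|_F\|H\|_F=\langle W^\top A,H\rangle=\langle AH^\top,W\rangle .$$
Since $\|A\|\le1$, both are equality cases of Cauchy–Schwarz, which gives the first two identities. Tightness gives $\alpha_i(A)=\langle a_i,Wh_i\rangle=\kappa\|h_i\|^2$. ∎

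In particular, Lemma 2 applies with $\kappa=1$ to the *balanced factorization* $W=U\Sigma^{1/2}$, $H=\Sigma^{1/2}V^\top$ of any optimal $Z=U\Sigma V^\top$.

## B The Lower Bound

*Proof of Theorem 1.* By Lemma 1, it suffices to show $K\le(4M)^{r+1}$ for an optimal pair $(Z,A)$ with $\operatorname{rank}Z=r$. We may assume $K>(r+1)M$.

Take the balanced factorization in $\mathbb R^r$. Lemma 2 gives $w_j=\sum_iA_{ji}h_i$ and $\|h_i\|^2=\alpha_i(A)$. Therefore
$$\sum_i\|h_i\|^4\le M\|A\|_F^2\le MK. \tag{4}$$

**Step 1: a base point.** Any $r+1$ of the half-spaces $\{x:\langle x,h_i\rangle\le t_i\}$ intersect, because some tag lies in none of the corresponding label sets. By Helly's theorem they all intersect. Let $x$ be the point of least norm in the intersection.

By the optimality conditions for $x$ and Carathéodory's theorem, $x=-\sum_{i\in I}c_ih_i$, where $|I|\le r$, $c_i\ge0$, and $\langle x,h_i\rangle=t_i$ for $i\in I$. Let $J$ be the set of tags outside $\bigcup_{i\in I}S_i$. Then $|J|\ge K-rM$, and for $j\in J$,
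$$\langle w_j-x,x\rangle=\sum_{i\in I}c_i(t_i-Z_{ji})\ge0 .$$

**Step 2: an inequality for each tag.** For $j\in J$ it follows that
$$\|w_j-x\|^2\le\langle w_j-x,w_j\rangle=\sum_iA_{ji}\langle w_j-x,h_i\rangle .$$
If $j\notin S_i$ and $A_{ji}\neq0$, then $A_{ji}<0$ and $\langle w_j,h_i\rangle=t_i\ge\langle x,h_i\rangle$. These terms are nonpositive and can be dropped. The rows of $A$ have norm at most $1$, so Cauchy–Schwarz yields
$$\|w_j-x\|^2\le\sum_{i:\,j\in S_i}\|h_i\|^2 .$$

Among the samples containing $j$, let $i(j)$ minimize $\|h_i\|$. By (4),
$$\sum_{j\in J}\|h_{i(j)}\|^2\|w_j-x\|^2\le\sum_j\sum_{i:\,j\in S_i}\|h_i\|^4\le M^2K .$$
Hence at least $K/2-rM$ tags satisfy
$$\|h_{i(j)}\|\,\|w_j-x\|\le\sqrt2M. \tag{5}$$

**Step 3: packing.** Scan these tags in increasing order of $\|w_j-x\|$. Keep each tag $j$ that has not been discarded, and discard the later members of $S_{i(j)}$. At least a fraction $1/M$ is kept.

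Put $u_j=(w_j-x)/\|w_j-x\|$. This is defined because $w_j$ lies outside half-space $i(j)$, which contains $x$.

Suppose $j$ is kept before $l$. The point $y=x+\|w_j-x\|u_l$ lies on the segment $[x,w_l]$, and hence in half-space $i(j)$. By (5),
$$1\le\langle w_j-y,h_{i(j)}\rangle\le\sqrt2M\,\|u_j-u_l\| .$$
Comparing volumes, at most $(1+2\sqrt2M)^r$ tags are kept. Thus
$$K\le2M\big(r+(1+2\sqrt2M)^r\big)\le2M(2+2\sqrt2M)^r\le(4M)^{r+1}.\qquad∎$$

## C The Construction with Pairs

### C.1 Additional notations

**Margins on a group.** Let $\Gamma$ be a finite vector space over $\mathbb F_2$, with characters $\Psi:\Gamma\to\{\pm1\}$. For a measure $\pi$ on $\Gamma$ and a weight $\mu\ge0$ on the characters, write
$$\hat\pi(\Psi)=\sum_u\pi(u)\Psi(u),\qquad\hat\mu(u)=\sum_\Psi\mu(\Psi)\Psi(u).$$
For $\gamma\in\Gamma$, possibly zero, and a probability measure $\pi$ on $\Gamma\setminus\{0,\gamma\}$, define
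$$Q_\gamma(\mu,\pi)=\sum_{\Psi(\gamma)=1}\mu(\Psi)\big(1-\hat\pi(\Psi)\big)^2,\qquad D_\gamma(\mu)=\min_\pi Q_\gamma(\mu,\pi),$$
$$z_\gamma(u)=\sum_{\Psi(\gamma)=1}\mu(\Psi)\big(1-\hat\pi(\Psi)\big)\Psi(u).$$
Geometrically, if $w_u=(\sqrt{\mu(\Psi)}\,\Psi(u))_\Psi$, then $D_\gamma$ is the squared distance from $(w_0+w_\gamma)/2$ to the convex hull of the other vectors. We use two facts.

- **(F1)** We have $\partial Q_\gamma/\partial\pi(u)=-2z_\gamma(u)$ and $Q_\gamma=z_\gamma(0)-\sum_u\pi(u)z_\gamma(u)$. So $\pi$ is optimal exactly when it is supported on the maximizers of $z_\gamma$ outside $\{0,\gamma\}$. That maximum is then $t_\gamma(\mu):=z_\gamma(0)-D_\gamma(\mu)$.
- **(F2)** By strict convexity of the square, all optimal $\pi$ give the same $z_\gamma$. By compactness, $D_\gamma$, $z_\gamma$ and $t_\gamma$ are then continuous in $\mu$. They are homogeneous of degree one, and $D_\gamma$ is concave.

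**The one-block problem.** Let $X=\mathbb F_2^n$, with basis $e_1,\dots,e_n$ and characters $\chi_T$ for $T\subseteq[n]$. Call $\chi_T$ *ordinary* if $T\ne\emptyset,[n]$. *Symmetric* will mean invariant under permutations of the coordinates.

Given $\varepsilon>0$ and $|\rho|<1$, put $\mu^x(\chi)=\mu(\chi)(1+\rho\chi(x))/2$ for $x\neq0$. For a probability vector $\mu$ on the characters of $X$, let
$$\Phi(\mu)=\frac1n\sum_{l=1}^n\frac1{D_{e_l}(\mu)}+\frac{\varepsilon}{D_0(\mu)}+\sum_{x\ne0}\frac{\varepsilon}{D_0(\mu^x)} .$$
This function is convex, lower semicontinuous and permutation invariant, so it has a symmetric minimizer.

Given optimal measures $\pi_l,\pi_0,\pi^x$ for the three kinds of terms, set
$$\Delta_{x\chi}=\chi(x)\frac{(1-\hat\pi^x(\chi))^2}{D_0(\mu^x)^2},\qquad\Delta(\chi)=\sum_{x\ne0}\Delta_{x\chi},$$
$$B_0(\chi)=\frac1n\sum_{l:\,\chi(e_l)=1}\frac{(1-\hat\pi_l(\chi))^2}{D_{e_l}(\mu)^2}+\varepsilon\frac{(1-\hat\pi_0(\chi))^2}{D_0(\mu)^2}+\varepsilon\sum_{x\ne0}\frac{1+\rho\chi(x)}2\,\frac{(1-\hat\pi^x(\chi))^2}{D_0(\mu^x)^2}.$$

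### C.2 Proofs

We first derive Theorem 2 from Lemmas 3 and 5, which are stated and proved afterwards.

*Proof of Theorem 2.* Fix a large odd $n$, depending on $\eta$, and take $\varepsilon,\delta$ from Lemma 3. For large $k$, take $\Lambda,\beta,\rho,\nu$ from Lemma 5. Let $\mu$ be a symmetric minimizer of the one-block problem, and write $\Phi=\Phi(\mu)$.

**Step 1: the dataset.** The tags are the $K=2^{n+k}$ elements of $\Gamma=X\times\mathbb F_2^k$. Define rational weights by
$$\omega(e_l,0)=1/n,\qquad\omega(0,0)=\varepsilon,\qquad\omega(x,g)=\varepsilon\nu(g)\quad(x\ne0,\ g\ne0),$$
and $\omega=0$ elsewhere. Let $R_0$ be a common denominator. For all $\gamma,u\in\Gamma$, include $R_0\omega(\gamma)$ samples with label set $\{u,u+\gamma\}$.

The dataset is invariant under translations and under permutations of the coordinates of $X$. Singletons form a fraction $\varepsilon/(1+2^n\varepsilon)$ of it. Uniqueness and translation invariance give $b_\lambda=0$ and, by (2), equal classifier norms. From now on $\gamma$ ranges over the support of $\omega$.

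**Step 2: each label set interacts only with its own blocks.** Give the characters of $\Gamma$ the weight $\bar\mu=\mu\otimes\operatorname{Unif}(\Lambda)$, and place the optimal one-block measures on $X\times\{0\}$.

For $\gamma=(e_l,0)$ or $(0,0)$, we have $z_\gamma(y,g')=z_\gamma(y,0)\beta(g')$, and $z_\gamma(\cdot,0)$ is the one-block function. For $\gamma=(x,g)$ with $g\ne0$,
$$z_\gamma(y,g')=\sum_\chi\mu(\chi)\big(1-\hat\pi^x(\chi)\big)\chi(y)\,\frac{\beta(g')+\chi(x)\beta(g+g')}2 .$$
This function is $\gamma$-periodic. Since $\beta(g)=\rho$, at $g'=0$ it is the one-block function for $\mu^x$.

In both cases $|z_\gamma|\le2\delta$ on each block $X\times\{g'\}$ that misses $\{0,\gamma\}$. By Lemma 3(a), no maximizer lies in such a block. By (F1), the one-block measures are optimal on $\Gamma$. Writing $D_\gamma=D_\gamma(\bar\mu)$, we get $\sum_\gamma\omega(\gamma)/D_\gamma=\Phi$.

Conversely, every optimal measure on $\Gamma$ is supported on the blocks that meet $\{0,\gamma\}$. Moving mass by $\gamma$ does not change $\hat\pi(\Psi)$ when $\Psi(\gamma)=1$. So we may move the measure onto $X\times\{0\}$, where it is an optimal one-block measure. For $\gamma=(x,g)$ it then equals $\pi^x$, whatever $g$ is, by Lemma 3(b).

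It follows that, for **any** choice of optimal measures $\pi_\gamma$, the function
$$B(\Psi)=\sum_{\gamma:\,\Psi(\gamma)=1}\omega(\gamma)\frac{(1-\hat\pi_\gamma(\Psi))^2}{D_\gamma^2}$$
has the form
$$B(\chi,\psi)=B_0(\chi)+\frac\varepsilon2\,\Delta(\chi)\big(\hat\nu(\psi)-\rho\big). \tag{6}$$
For ordinary $\chi$, Lemmas 3(b) and 5(c) show that $B(\chi,\cdot)$ has maximum $B_0(\chi)$, attained exactly on $\Lambda$. For the two other characters the hypercube-edge terms vanish, so $B<\Phi$ by Lemma 3(c).

**Step 3: an optimal pair.** Use the measures of Lemma 3(e), so that $B\le\Phi$ everywhere. For a sample indexed by $(\gamma,u)$, put
$$w_u=\big(\sqrt{\bar\mu(\Psi)}\,\Psi(u)\big)_\Psi,\qquad h_{\gamma,u}=\frac1{D_\gamma}\Big(\mathbf 1_{\Psi(\gamma)=1}\sqrt{\bar\mu(\Psi)}\,\big(1-\hat\pi_\gamma(\Psi)\big)\Psi(u)\Big)_\Psi .$$
Then $\langle w_{u'},h_{\gamma,u}\rangle=z_\gamma(u+u')/D_\gamma$, so $WH$ is feasible by (F1). Also $\|W\|_F^2=K$, $\|h_{\gamma,u}\|^2=1/D_\gamma$ and $\|H\|_F^2=KR_0\Phi$. Hence $\kappa=(R_0\Phi)^{-1/2}$.

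Let $\mathbf 1_u$ denote the unit mass at $u$, and let $A$ have columns
$$a_{\gamma,u}=\frac\kappa{D_\gamma}\cdot\frac{\mathbf 1_u+\mathbf 1_{u+\gamma}}2*(\mathbf 1_0-\pi_\gamma), \tag{7}$$
where $*$ is convolution. Each character $\Psi$ is an eigenvector of $AA^\top$, with eigenvalue $R_0\kappa^2B(\Psi)=B(\Psi)/\Phi\le1$. So $A$ is dual feasible. Moreover $\alpha(A)=KR_0\kappa\Phi=\|W\|_F\|H\|_F$, so Lemma 2 applies.

**Step 4: the rank.** Let $(Z',A')$ be any limit from Lemma 1. By uniqueness of $Z_\lambda$, a column of $A'$ depends only on its label set, and translating the label set translates the column. In particular, the column for $\{0,\gamma\}$ is $\gamma$-periodic.

By Lemma 2, this column has mass $\kappa/D_\gamma$ on the label set. Its other nonzero entries are at tight positions of $WH$, which are the maximizers of $z_\gamma$. So $A'$ also has the form (7), for some measures $\pi'_\gamma$ supported on those maximizers. The identity $W^\top A'=\kappa H$ shows that $\pi'_\gamma$ yields the same $z_\gamma$, so it is optimal by (F1).

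Thus (6) applies to $A'$. Since $\|A'\|\le1$, the eigenvalue $1$ can occur only when $\psi\in\Lambda$. Therefore
$$\mathrm m(A')\le2^n|\Lambda|\le C\log K .$$
This holds for every limit, so Lemma 1 gives the rank bound for all small $\lambda$.

**Step 5: the classifier angles.** Let $W'H'$ be the balanced factorization of $Z'$. The matrix $G=W'W'^\top$ is translation invariant, with trace $\|Z'\|_*=K/\kappa$. So $G_{uu'}=\hat\mu'(u+u')/\kappa$ for a probability vector $\mu'$ on the characters of $\Gamma$.

Apply Lemma 2 to $W'H'$ and the matrix $A$ of Step 3. It gives $AA^\top G=G$ and $Z'=GA$. The first identity confines $\mu'$ to ordinary $\chi$ and to $\psi\in\Lambda$. The second shows that the column of $Z'$ for $\{0,\gamma\}$ is $1/D_\gamma$ times the function $z_\gamma$ formed from $(\mu',\pi_\gamma)$. By tightness and (F1), $\pi_\gamma$ is optimal for $\mu'$, and $Q_\gamma(\mu',\pi_\gamma)=D_\gamma$.

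Write $\mu'_g(\chi)=\sum_\psi\mu'(\chi,\psi)\psi(g)$. For $\gamma=(x,g)$, the last equality reads
$$2D_0(\mu^x)=\sum_\chi\big(1-\hat\pi^x(\chi)\big)^2\big(\mu'_0(\chi)+\chi(x)\mu'_g(\chi)\big).$$
By the rank statement in Lemma 3(b), $\mu'_g(\chi)$ is constant over $g\in\operatorname{supp}\nu$. By Lemma 5(b), $\mu'(\chi,\cdot)$ is then constant on $\Lambda$.

So $\mu'=\mu'_0\otimes\operatorname{Unif}(\Lambda)$, where $\mu'_0$ is symmetric and $\Phi(\mu'_0)=\sum_\gamma\omega(\gamma)/D_\gamma=\Phi$. The cosine between two classifier vectors whose tags differ by $(x,g)\ne0$ is $\hat\mu'_0(x)\beta(g)$. This is $O(1/n)$ by Lemmas 3(d) and 5(a).

**Step 6: the tag-wise average.** Rescale the $w'_u$ to unit length and put $m=(w'_0+w'_\gamma)/2$. Since $H'=W'^\top A$, the feature of $\{0,\gamma\}$ is a positive multiple of $m-\bar w$, where $\bar w$ is the point nearest to $m$ in the convex hull of the other classifier vectors.

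The $w'_u$ sum to zero. Comparing $\bar w$ with the centroid of the other vectors gives $\|m-\bar w\|\le\frac K{K-2}\|m\|$. Hence
$$\|\bar w\|^2=\|m-\bar w\|^2-\|m\|^2+2\langle m,\bar w\rangle=O(1/K+1/n),$$
while $\|m\|^2\ge\frac12-O(1/n)$.

For large $n$ and $k$, every limit therefore satisfies both angle bounds with $\eta/2$. By (2) and continuity, they hold with $\eta$ for all small $\lambda$. ∎

**Lemma 3 (One block).** For every large odd $n$, there are a rational $\varepsilon>0$ and a $\delta\in(0,1/n)$ such that, for $|\rho|\le\delta$, every symmetric minimizer $\mu$ of $\Phi$ has the following properties.

- (a) The numbers $t_{e_l}(\mu)$, $t_0(\mu)$ and $t_0(\mu^x)$ all exceed $2\delta$.
- (b) Each $\pi^x$ is unique. For ordinary $\chi$ we have $\Delta(\chi)<0$, and the corresponding columns of $(\Delta_{x\chi})$ are linearly independent.
- (c) $4\varepsilon\big(D_0(\mu)^{-2}+\sum_{x\neq0}D_0(\mu^x)^{-2}\big)<\Phi(\mu)$.
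- (d) $|\hat\mu(x)|=O(1/n)$ for $x\ne0$, with an absolute constant.
- (e) The optimal measures can be chosen so that $B_0\le\Phi(\mu)$ everywhere.

*Proof.* Fix $n$ and let $(\varepsilon,\rho)\to0$. Compare a symmetric minimizer with a symmetric maximizer of $D_{e_n}$, for which $D_0\ge1/3$ by Lemma 4. This shows that every limit point $\mu_*$ of symmetric minimizers is such a maximizer. Along the corresponding sequence, $\mu^x\to\mu_*/2$.

The maximizers form a compact set. By Lemma 4(i) and (F2), the numbers in (a) therefore stay above a positive constant. Property (d) follows from Lemma 4(ii). In (c), the left side tends to zero, while $\Phi\ge1/4$.

By Lemma 4(iii) and continuity, every optimal $\pi^x$ is eventually supported on $X_*$, and $Q_0(\mu^x,\cdot)$ is strictly convex there. So $\pi^x$ is unique and tends to $\pi_*$. Consequently
$$\Delta_{x\chi}\to4\chi(x)\big(1-\hat\pi_*(\chi)\big)^2/D_0(\mu_*)^2 .$$
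The nontrivial characters sum to $-1$ over $X\setminus\{0\}$ and are linearly independent there. This proves (b).

So (b)–(d) and the uniform bound for (a) hold for all $(\varepsilon,\rho)$ near zero. Choose $\varepsilon$ and $\delta$ small enough.

For (e), note that near $\mu$ each term $1/D$ is a maximum of the smooth convex functions $1/Q(\cdot,\pi)$. By Danskin's theorem, its subdifferential is the convex hull of their gradients at optimal $\pi$. Optimality on the simplex gives a subgradient $-\tilde B$ of $\Phi$ with
$$\tilde B(\chi)\le\sum_{\chi'}\mu(\chi')\tilde B(\chi')=\Phi(\mu)\quad\text{for all }\chi .$$
Here $\tilde B$ is the expression for $B_0$, with each square averaged over some optimal measures. Replace those measures by their mean, which is again optimal. Jensen's inequality gives $B_0\le\tilde B$. ∎

The next lemma supplies the positive runner-up logit.

**Lemma 4 (Hypercube).** Let $n$ be large and odd, and put $e=e_n$. Let $\mu$ maximize $D_e$ among symmetric probability vectors. Then:

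- (i) $D_e(\mu),D_0(\mu)\ge1/3$ and $t_e(\mu),t_0(\mu)>0$.
- (ii) $|\hat\mu(x)|=O(1/n)$ for $x\ne0$.
- (iii) The maximizers of $z_0$ on $X\setminus\{0\}$ lie in $X_*=\{x:|x|\in\{1,n-1,n\}\}$. The function $Q_0(\mu,\cdot)$ is strictly convex on probability measures on $X_*$. Its minimizer $\pi_*$ has $\hat\pi_*(\chi)<1$ for ordinary $\chi$.

*Proof.* Let $\mathbb E$ denote expectation over $T\sim\mu$. Put
$$\theta=n-2|T|,\qquad\sigma=(-1)^{|T|},\qquad n'=n-1,\qquad\xi=\theta-1,\qquad y=\frac{\xi}{n+1}\in[-1,1].$$
Let $P^n_j(\theta)$ be the mean of $\chi_T(x)$ over $|x|=j$. These normalized Krawtchouk polynomials satisfy $P_{n-j}^n=\sigma P_j^n$ and
$$P_1^n=\frac\theta n,\qquad P_2^n=\frac{\theta^2-n}{n(n-1)},\qquad P_3^n=\frac{\theta^3-(3n-2)\theta}{n(n-1)(n-2)},$$
$$P_4^n=\frac{\theta^4-(6n-8)\theta^2+3n(n-2)}{n(n-1)(n-2)(n-3)} .$$
Only sets $T\subseteq[n']$ contribute to $Q_e$, so there we may regard $\pi$ as a measure on $\mathbb F_2^{n'}\setminus\{0\}$.

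**Step 1: a lower bound on $D_e$.** Draw $T\subseteq[n']$ of size $n'/2$ with probability $1/2$, and of each size $n'/2\pm1$ with probability $1/4$, uniformly given its size. Write $\mathbb E'$ for this expectation. Since $\sum_x\chi_T(x)s^{|x|}=(1-s)^{|T|}(1+s)^{n'-|T|}$,
$$\sum_x\mathbb E'\chi_T(x)\,s^{|x|}=(1-s^2)^{n'/2-1}.$$
So $\mathbb E'\chi_T(x)$ vanishes for odd $|x|$, and for $|x|=2l$ it equals $(-1)^l\binom{n'/2-1}{l}/\binom{n'}{2l}$.

This value is negative for $l=1$, zero for $l=n'/2$, and $O(n^{-2})$ for $l=n'/2-1$. For the remaining $l\geq2$ it is $O(n^{-2})$ because $\binom{n'}{2l}\ge\binom{n'/2}l^2$. Thus $\mathbb E'\hat\pi\le O(n^{-2})$ for every $\pi$.

Multiply this law by a constant $c_0$ and extend it symmetrically to subsets of $[n]$. The result is a probability vector when
$$c_0=\Big(\mathbb E'\frac n{n-|T|}\Big)^{-1}=\frac{n+1}{2n}\big(1-O(n^{-2})\big).$$
For it, $Q_e\ge c_0(1-\mathbb E'\hat\pi)^2$. Hence the maximizer satisfies
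$$\frac{2n}{n+1}D_e(\mu)\ge1-O(n^{-2}). \tag{8}$$

**Step 2: moments of $\mu$.** Among the sets of size $|T|$, a fraction $\frac{n+1}{2n}(1+y)$ avoid $n$. So (8) gives, for every $\pi$ symmetric in the first $n'$ coordinates,
$$1-O(n^{-2})\le\mathbb E\,(1+y)(1-\hat\pi)^2 .$$
The uniform measure on the nonzero points has $\hat\pi\ge-O(2^{-n})$. Using it gives $\mathbb Ey\ge-O(n^{-2})$.

Next put mass $n'/(2n+2)$ uniformly on weight $1$, mass $q\le1/2$ uniformly on weight $j$, and the rest uniformly on the nonzero points. Write $\zeta=P_j^{n'}(\xi)$. Since
$$(1+y)(1-y/2)^2=1-\tfrac34y^2+\tfrac14y^3\le1-\tfrac12y^2,$$
we obtain
$$1-O(n^{-2})\le\mathbb E(1+y)(1-y/2-q\zeta)^2\le1-\tfrac12\mathbb Ey^2-2q\,\mathbb E\zeta+O\big(q\,\mathbb E|y\zeta|+q^2\mathbb E\zeta^2\big).$$
Taking $q=0$ gives $\mathbb Ey^2=O(n^{-2})$. It follows that $q\,\mathbb E\zeta\le O(n^{-2}+q^2\mathbb E\zeta^2)$. We use this twice.

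- For $j=n'$ we have $\zeta=\sigma$, and $q=1/n$ gives $\mathbb E\sigma\le O(1/n)$.
- For $j=n'-2$ we have $\zeta=\sigma P_2^{n'}(\xi)=-\sigma/(n'-1)+O(y^2)$, and $q=1/2$ gives $\mathbb E\sigma\ge-O(1/n)$.

At $T=[n]$ the factor $1+y$ vanishes, and we define $\zeta$ there by these same formulas. In summary,
$$\mathbb E\theta^2=O(1),\qquad\mathbb E\theta\ge1-O(1/n),\qquad\mathbb E\sigma=O(1/n). \tag{9}$$

**Step 3: the edge threshold.** Take an optimal $\pi$ that is symmetric in the first $n'$ coordinates. For $x\in\mathbb F_2^{n'}$ of weight $4$,
$$z_e(x)=\sum_{T\subseteq[n']}\mu(T)\big(1-\hat\pi(T)\big)P_4^{n'}(\xi).$$
The weights $\mu(T)(1-\hat\pi(T))$ lie in $[0,2\mu(T)]$, and their sum is at least $D_e/2\ge1/6$. The numerator of $P_4^{n'}$ is at least $3n'(n'-2)-6n'\xi^2$. Its weighted sum is therefore at least
$$n'(n'-2)/2-12n'\,\mathbb E\xi^2,$$
which is positive by (9). Hence $t_e(\mu)>0$.

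**Step 4: correlations.** We have $\hat\mu(x)=\mathbb EP^n_{|x|}$. By (9),
$$\mathbb EP_1^n\ge\frac1n-O(n^{-2}),\qquad\mathbb EP_2^n<0,\qquad\mathbb EP_{n-2}^n=O(n^{-2}),$$
and $\mathbb EP_j^n=O(1/n)$ for $j\in\{1,2,n-2,n-1,n\}$.

For $3\le j\le n-3$ we use Parseval's identity
$$\sum_j\binom nj(P_j^n)^2=2^n\Big/\binom n{|T|}.$$
For fixed $L$, the right side is $O_L(\sqrt n)$ on the event $\theta^2\le Ln$, so $|P_j^n|=O_L(n^{-5/4})$ there. The complementary event has probability $O(1/(Ln))$, and $|P_j^n|\le1$ always. As $L$ is arbitrary,
$$\max_{3\le j\le n-3}\mathbb E|P_j^n|=o(1/n).$$
This proves (ii).

**Step 5: singletons.** Let $\pi_*$ be a symmetric optimal measure for $Q_0(\mu,\cdot)$. By (ii), $\mathbb E\hat\pi_*=O(1/n)$, so $D_0\ge1-O(1/n)$. The uniform measure gives $D_0\le1+O(2^{-n})$. Hence
$$\mathbb E\hat\pi_*^2=D_0-1+2\,\mathbb E\hat\pi_*=O(1/n). \tag{10}$$

At weight $j$ we have $z_0=\mathbb E(1-\hat\pi_*)P_j^n$. For $j\in\{1,2,n-2\}$ we have $\mathbb E(P_j^n)^2=O(n^{-2})$, so $z_0=\mathbb EP_j^n+O(n^{-3/2})$ by (10). For $3\le j\le n-3$ we have $|z_0|\le2\,\mathbb E|P_j^n|=o(1/n)$.

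Thus $z_0\ge(1-o(1))/n$ at weight $1$, while $z_0\le o(1/n)$ at weights $2,\dots,n-2$. So $t_0(\mu)>0$ and the maximizers lie in $X_*$.

**Step 6: strict convexity.** Let $\tau$ be a signed measure on $X_*$ of total mass zero, with $\hat\tau=0$ on the support of $\mu$. We show that $\tau=0$. Write
$$\hat\tau(T)=\sum_l(a_l+\sigma b_l)\chi_T(e_l)+\sigma c,$$
where $a_l$, $b_l$ and $c$ are the masses at $e_l$, at its complement, and at the all-ones vector.

By (9), the support of $\mu$ contains all sets of some even size and all sets of some odd size, both strictly between $0$ and $n$. A linear form that is constant on such a layer has equal coefficients. So $a_l+b_l=A_+$ and $a_l-b_l=A_-$ do not depend on $l$.

The even layer gives $A_+\theta+c=0$ with $\theta\ne n$, and the total mass gives $A_+n+c=0$. Hence $A_+=c=0$. The odd layer gives $A_-\theta=0$, and $\theta\ne0$ because $n$ is odd. So $\tau=0$.

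Finally, $\hat\pi_*$ is a convex combination of $\theta/n$, $\sigma\theta/n$ and $\sigma$. By (10) it is not $\sigma$ alone. Hence $\hat\pi_*<1$ whenever $|\theta|<n$. ∎

It remains to construct the frequencies that join different blocks.

**Lemma 5 (Code).** Fix $\delta\in(0,1)$. For all large $k$, there are a set $\Lambda=\{\psi_1,\dots,\psi_s\}$ of $s\le5k/\delta^2$ characters of $\mathbb F_2^k$, a number $\rho\in[-\delta,0)$, and a rational probability measure $\nu$ on $\mathbb F_2^k\setminus\{0\}$ with the following properties. Write $v(g)=(\psi_l(g))_{l\le s}$ and $\beta(g)=\frac1s\sum_l\psi_l(g)$.

- (a) $|\beta(g)|\le\delta$ for all $g\ne0$.
- (b) The affine span of $\{v(g):g\in\operatorname{supp}\nu\}$ is the hyperplane $\sum_lv_l=\rho s$.
- (c) $\hat\nu(\psi)=\rho$ for $\psi\in\Lambda$, and $\hat\nu(\psi)>\rho$ for every other character.

*Proof.* Choose $s=a^2\in[4k/\delta^2,5k/\delta^2]$ with $4\mid a$, and put $\rho=-1/a$. Draw $\psi_1,\dots,\psi_{s-1}$ independently and uniformly, and let $\psi_s$ be their product.

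For linearly independent arguments, the vectors $v(g)$ are independent and uniform on the group $E=\{v\in\{\pm1\}^s:\prod_lv_l=1\}$. With probability $1-o(1)$, the $\psi_l$ are distinct and nontrivial. By Hoeffding's inequality, (a) fails with probability at most $2^k\cdot4e^{-\delta^2s/2}=o(1)$.

**Step 1: a slice.** The slice $\{v:\sum_lv_l=-a\}$ lies in $E$, because $(s+a)/2$ is even. Let $f$ be the density of its uniform law with respect to the uniform law on $E$. Then $\mathbb E_Ef^2=\|f\|_\infty=O(\sqrt s)$.

The characters of $E$ are the monomials $\prod_{l\in T}v_l$, with $T$ identified with its complement. The Fourier coefficient of $f$ at $T$ is $P^s_{|T|}(-a)$. It equals $\rho$ in degree one, $0$ in degree two, and $O(s^{-3/2})$ in degree three. In degrees $4$ to $s/2$, its square is $O(\sqrt s)/\binom s4$ by Parseval. Hence
$$f=1+\rho\sum_lv_l+f_1,\qquad\|f_1\|_\infty=O(\sqrt s),\qquad\sum\hat f_1^{\,4}\le O(s^{-3})\,\mathbb E_Ef^2=O(s^{-5/2}).$$

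**Step 2: the other characters.** Let $F_1(\psi)=\mathbb E_gf_1(v(g))\psi(g)$, with $g$ uniform. Then
$$\sum_\psi F_1(\psi)^4=\mathbb E_{g_1,g_2,g_3}\,f_1(v(g_1))\,f_1(v(g_2))\,f_1(v(g_3))\,f_1(v(g_1+g_2+g_3)).$$
All but a fraction $O(2^{-k})$ of the triples are linearly independent. So the expectation of this sum over the code is $O(s^{-5/2})+O(2^{-k}s^2)$. By Markov's inequality, with probability $1-o(1)$ we have $\max_\psi|F_1(\psi)|\le s^{-9/16}=o(|\rho|)$. Then, uniformly in $\psi$,
$$\mathbb E_gf(v(g))\psi(g)=\mathbf 1_{\psi=1}+\rho\,\mathbf 1_{\psi\in\Lambda}+o(|\rho|). \tag{11}$$

**Step 3: exact equality on $\Lambda$.** The vectors $v(g)$ for $g\ne0$ are pairwise independent. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,
$$\mathbb E_gf(v(g))\prod_{l\in T}v_l(g)=\hat f(T)+O(2^{-k/4})\quad\text{for all }|T|\le2 .$$
Fix a code with all the properties above, and let $\nu_0(g)\propto f(v(g))$.

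Under $\nu_0$, the mean $\bar v$ and covariance $\Sigma$ of $v(g)$ are entrywise within $O(2^{-k/4})$ of $\rho\mathbf 1$ and $I-\mathbf 1\mathbf 1^\top/s$. Also $\Sigma\mathbf 1=0$ and $\rho\mathbf 1-\bar v\perp\mathbf 1$. So $\Sigma$ is invertible on $\mathbf 1^\perp$, which gives (b) for $\nu_0$.

Let $\zeta\perp\mathbf 1$ solve $\Sigma\zeta=\rho\mathbf 1-\bar v$. It is rational, and $\|\zeta\|_1=O(s2^{-k/4})$. Define
$$\nu(g)=\nu_0(g)\big(1+\langle\zeta,v(g)-\bar v\rangle\big).$$
This is a rational probability measure with the same support as $\nu_0$. Under it the mean of $v(g)$ is exactly $\rho\mathbf 1$, so $\hat\nu=\rho$ on $\Lambda$.

Finally, $\hat\nu$ differs from the left side of (11) by $O(s2^{-k/4})$. Hence $\hat\nu(\psi)\ge-o(|\rho|)>\rho$ for $\psi\notin\Lambda$. ∎

## D The Explicit Example

*Proof of Proposition 3.* Let $u=\mathbf 1/q\in\mathbb R^q$, and for $|T|=\ell$ let $v_T=\mathbf 1_T/\ell-u$. For a label set $S=T\times T'$ with side $\ell\in\{1,4\}$, put
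$$w_{(j,l)}=(e_j-u,\ e_l-u),\qquad h_S=\ell\,(v_T,v_{T'}).$$
The logit of $(j,l)$ is $\mathbf 1_T(j)+\mathbf 1_{T'}(l)$ up to a constant. So $WH$ is feasible, and its tight entries form the set $S'$ of tags that match in exactly one coordinate.

Write $U_S$ and $U_{S'}$ for the uniform probability vectors on these sets. Let $A$ have columns
$$a_S=\kappa\|h_S\|^2(U_S-U_{S'})=\kappa\ell\,\big(v_T\otimes u+u\otimes v_{T'}+2\,v_T\otimes v_{T'}\big),$$
with $\kappa>0$ to be chosen. Then $W^\top A=\kappa H$.

For uniform $T$, the vector $v_T$ has mean zero and covariance $\frac{\varphi_\ell}q(I-\mathbf 1\mathbf 1^\top/q)$, where $\varphi_\ell=\frac{q-\ell}{\ell(q-1)}$. So $AA^\top$ has two nonzero eigenvalues:
$$\frac{\kappa^2}{q^2}\sum_\ell N_\ell\,\ell^2\varphi_\ell\quad\text{on }V=(\mathbf 1^\perp\otimes\mathbf 1)\oplus(\mathbf 1\otimes\mathbf 1^\perp),\qquad\frac{\kappa^2}{q^2}\sum_\ell4N_\ell\,\ell^2\varphi_\ell^2\quad\text{on }\mathbf 1^\perp\otimes\mathbf 1^\perp .$$
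The first is larger exactly when $N_1/N_4<4(q-4)/(q-1)^2$. Choose $\kappa$ so that it equals $1$.

Since $V$ is the column space of $W$, we get $\kappa\|H\|_F=\|W^\top A\|_F=\|W\|_F$. Hence $\alpha(A)=\kappa\|H\|_F^2=\|W\|_F\|H\|_F$, and Lemma 2 applies.

Let $(Z',A')$ be any limit from Lemma 1. The symmetries of the dataset include permutations of each coordinate and the swap of the two coordinates. The stabilizer of $S$ is transitive on $S$ and on $S'$, so tightness and Lemma 2 force $A'=A$. Thus $\mathrm m(A')=\dim V=2(q-1)$.

The column space of $Z'$ is a nonzero invariant subspace of $V$, and $V$ is irreducible under these symmetries. So $\operatorname{rank}Z'=2(q-1)$ as well, and the two bounds in Lemma 1 coincide. ∎
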